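# How to benefit from one noisy observation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Plaskota's theorem on integrating $1$-Lipschitz functions over $[0,1]^d$, $d\ge2$, from $n$ values with independent Gaussian noise of fixed variance $\sigma^2$. The minimax error has order $n^{-1/d}$ if the design is nonadaptive or $\sigma=0$, and order $n^{-1/2}$ if adaption is allowed and $\sigma>0$.

All the upper bounds come from one estimator, and all the lower bounds from one application of the Cauchy–Schwarz inequality. The adaptive design reads its points from the binary digits of the first observation, rescaled by $\sigma$. The proof quotes no result from optimal recovery or minimax theory, and its constants do not depend on $d$.

## 1 Introduction

When a linear functional on a convex and symmetric class is recovered from exact data, nothing is gained by choosing the observation points sequentially, see Bakhvalov (1971). Plaskota (1995) discovered that random noise changes this. A deterministic adaptive design can use the noise as a source of random numbers and run a Monte Carlo method. For integration of Lipschitz functions of $d$ variables, this reduces the error from order $n^{-1/d}$ to order $n^{-1/2}$.

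Plaskota's proof is the only earlier proof of this theorem that we know. It treats the three lower bounds separately and uses two different quadratures for the upper bounds. It also quotes the worst case theory of integration and the minimax theorem for a normal mean. We keep his idea of simulating Monte Carlo and simplify the argument in three ways.

- **One observation supplies the randomness.** There is no need to cancel the unknown function value or to produce exactly uniform random numbers. The fractional part of a normal variable with variance $1$ has density less than $2$, whatever its mean. Using it in place of a uniform variable at most doubles a mean square error.

- **One estimator gives all the upper bounds.** It is the mean of observations taken in small congruent cubes. The adaptive and nonadaptive methods differ only in where the points lie inside these cubes.

- **One inequality gives all the lower bounds.** It compares the zero function with one other function, which is either a distance function or a constant.

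The resulting proof is self-contained. Its individual tools are classical and are credited in Section 3. What we contribute is their combination, and in particular the direct use of one observation with unknown mean as the seed.

## 2 Designs and their errors

Let $D=[0,1]^d$ with $d\ge2$, and let $F$ consist of all $f:D\to\mathbb R$ such that
$$|f(u)-f(v)|\le\|u-v\|_\infty,\qquad u,v\in D.$$
The quantity to be estimated is $S(f)=\int_Df(u)\,du$. The data $y=(y_1,\dots,y_n)$ are
$$y_i=f\big(t_i(y_1,\dots,y_{i-1})\big)+x_i,\qquad 1\le i\le n,$$
where the $x_i$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma\ge0$. The Borel maps $t_i:\mathbb R^{i-1}\to D$ form an *adaptive design* $T_n$. The design is *nonadaptive* if all these maps are constant.

An *estimator* is a Borel function $\varphi$ of the data. Its error is
$$R(\varphi,T_n,\sigma)=\sup_{f\in F}\Big(E_x\big(S(f)-\varphi(y)\big)^2\Big)^{1/2}.$$
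We write $R^{\rm st}_{\rm non}(n,\sigma)$ for the infimum of this error over all estimators and all nonadaptive designs, and $R^{\rm st}_{\rm adp}(n,\sigma)$ for the infimum when adaptive designs are admitted. Thus $R^{\rm st}_{\rm adp}\le R^{\rm st}_{\rm non}$. The notation $a_n\asymp b_n$ says that $a_n/b_n$ stays between two positive constants for all $n$.

## 3 Earlier work in different settings

The results in this section explain where the ideas come from. None of them is assumed in the proof.

### 3.1 Worst case setting

Following an adaptive design along zero data is the argument of Bakhvalov (1971). The distance to the set of nodes is the standard extremal function for Lipschitz quadrature, see Sukharev (1979).

### 3.2 Randomized setting

Sampling independently in small cubes is the stratified method of Haber (1966); see also Kunsch and Rudolf (2018, Section 3.3). Splitting the digits of one uniform variable to obtain many is a textbook construction, see Kallenberg (2002, Chapter 3). The comparison of a unimodal density, reduced modulo $1$, with the uniform density comes from the treatment of Poincaré's roulette problem in Feller (1971, Section II.8); see also Valadier (2012).

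Minimax rates for integration from noisy values at independent uniform points are given by Blanchet *et al.* (2023, Section 4). In their model the random points are supplied and need not be produced from the data.

### 3.3 Statistical setting

Plaskota (1995) spends $2dk$ out of $n=(2d+1)k$ observations at the origin. He subtracts them in pairs to remove $f(0)$ and applies a normal distribution function to the differences. This yields $k$ independent uniform points of $D$. His Remark 5 points out that a single difference $y_1-y_2$ could generate all these points, so the idea of a single seed is his. We dispense with the subtraction and with the distribution function.

Our inequality (6) is a form of the two-point bound of Hammersley (1950) and Chapman and Robbins (1951). Versions for biased estimators are in Brown and Low (1996) and Duchi and Ruan (2018).

## 4 Adaption helps when the data are noisy

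We prove Plaskota's theorem with explicit constants.

**Theorem 1** *Let $d\ge2$ and $\sigma\ge0$ be fixed. For integration over the class $F$,*
$$R^{\rm st}_{\rm non}(n,\sigma)\asymp n^{-1/d},\qquad
R^{\rm st}_{\rm adp}(n,\sigma)\asymp\begin{cases}n^{-1/d}&\text{if }\sigma=0,\\ n^{-1/2}&\text{if }\sigma>0.\end{cases}$$
*More precisely, for all $n\ge1$,*
$$\tfrac1{16}\,n^{-1/d}\le R^{\rm st}_{\rm non}(n,\sigma)\le2(1+\sigma)\,n^{-1/d}.\tag{1}$$
*If $\sigma=0$, then (1) also holds for $R^{\rm st}_{\rm adp}$. If $\sigma>0$, then*
$$\tfrac13\,\sigma\,n^{-1/2}\le R^{\rm st}_{\rm adp}(n,\sigma)\le2(1+\sigma)\,n^{-1/2}.\tag{2}$$

The two rates arise as follows. If the observation points can be predicted, a function may vanish at all of them and still have an integral of order $n^{-1/d}$. If they are read from the digits of a noisy number, no choice of $f$ can make a bad set of points more than twice as likely as it is under true random sampling. What remains is the cost $\sigma n^{-1/2}$ of estimating a constant.

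## 5 Proof

### 5.1 Upper bounds

For $n=1$ the estimator $y_1$ has error at most $1+\sigma$, so let $n\ge2$. Let $m$ be the largest integer with $m^d<n$, and let $k$ be the largest multiple of $m^d$ with $k<n$. Then
$$n\le(m+1)^d\le(2m)^d,\qquad n\le k+m^d\le2k.$$
Cut $D$ into $m^d$ closed cubes of side $1/m$, and list them as $Q_1,\dots,Q_k$, each cube equally often. Put $Q=Q_1\times\dots\times Q_k$.

We observe $f$ first at the origin, and then at points $z_1,\dots,z_k$, where $z=(z_1,\dots,z_k)\in Q$ is specified below. Any remaining observations are ignored. The estimator is
$$\varphi(y)=\frac{y_2+\dots+y_{k+1}}k .$$

Fix $f\in F$, and let $a_i$ be its mean value on $Q_i$. Since $S(f)$ is the average of the $a_i$,
$$\varphi(y)-S(f)=\Delta(z)+\frac{x_2+\dots+x_{k+1}}k,\qquad
\Delta(z)=\frac1k\sum_{i=1}^k\big(f(z_i)-a_i\big).\tag{3}$$
The noise term has root mean square $\sigma/\sqrt k$, and the Lipschitz condition gives $|f(z_i)-a_i|\le1/m$.

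*Nonadaptive design.* Take any fixed $z\in Q$. By (3) and $d\ge2$, the error is at most
$$\frac1m+\frac\sigma{\sqrt k}\le2(1+\sigma)\,n^{-1/d}.$$
This is the upper bound in (1), and it holds for $R^{\rm st}_{\rm adp}$ as well.

*Adaptive design, $\sigma>0$.* The set $Q$ is itself a cube, $Q=q+[0,1/m]^s$ with $s=kd$. Given $u=0.b_1b_2\ldots\in[0,1)$ in binary notation (terminating when possible), deal its digits in turn to the $s$ coordinates:
$$\tau(u)=q+\frac1m(v_1,\dots,v_s),\qquad v_j=0.b_j\,b_{j+s}\,b_{j+2s}\ldots$$
The map $\tau:[0,1)\to Q$ is Borel. With $\{\cdot\}$ denoting the fractional part, our design is
$$z=\tau\big(\{y_1/\sigma\}\big).$$

If $u$ is uniform, its digits are independent fair bits, so $\tau(u)$ is uniform on $Q$. The $k$ terms $f(z_i)-a_i$ in $\Delta(\tau(u))$ are then independent, have mean zero, and are bounded by $1/m$. Hence
$$\int_0^1\Delta(\tau(u))^2\,du\le\frac1{km^2}.\tag{4}$$

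Let $p$ be the standard normal density. The density of $\{y_1/\sigma\}$ at $u\in[0,1)$ is
$$\sum_{j\in\mathbb Z}p\big(u+j-f(0)/\sigma\big)\le2p(0)+\int_{\mathbb R}p<2.\tag{5}$$
To see the first inequality, bound the term nearest to the origin on each side by $p(0)$. Bound every other term by the integral of $p$ over the adjacent unit interval in the direction of the origin. These intervals do not overlap.

By (4) and (5), $E_x\Delta(z)^2\le2/(km^2)$. The triangle inequality in $L^2$, applied to (3), now bounds the error by
$$\frac{\sqrt2/m+\sigma}{\sqrt k}\le2(1+\sigma)\,n^{-1/2}.$$
This is the upper bound in (2).

### 5.2 Lower bounds

Consider any design and any estimator $\varphi$ with finite error $R$. Let $P_f$ be the distribution of the data for the function $f$, and let $E_f$ be the corresponding expectation. Since $0\in F$, we have $E_0\varphi^2\le R^2$. If $h\in F$ and $P_h$ has density $L$ with respect to $P_0$, the Cauchy–Schwarz inequality gives
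$$S(h)=E_h\big(S(h)-\varphi\big)+E_0(L\varphi)\le\Big(1+\sqrt{E_0L^2}\Big)R.\tag{6}$$
It remains to choose $h$.

*Nonadaptive design, or $\sigma=0$.* Take
$$h(u)=\min_{1\le i\le n}\|u-t_i(0,\dots,0)\|_\infty ,$$
which belongs to $F$. The functions $h$ and $0$ produce the same data. For a nonadaptive design both give $y=x$, and for $\sigma=0$ both give $y_i=0$, by induction on $i$. So $L=1$.

Put $r=n^{-1/d}/4$. The set where $h<r$ is covered by $n$ cubes of side $2r$, whose total volume is $2^{-d}\le1/2$. Thus $S(h)\ge r/2$, and (6) gives $R\ge n^{-1/d}/16$.

*Any design, $\sigma>0$.* Take the constant $h=\sigma/\sqrt n$. Its data are $y_i=h+x_i$, wherever it is observed. The ratio of the two normal densities is therefore
$$L=e^{Z-1/2},\qquad Z=\frac{y_1+\dots+y_n}{\sigma\sqrt n}.$$
Under $P_0$ the variable $Z$ is standard normal, so $E_0L^2=e^{-1}E_0e^{2Z}=e$. Since $1+\sqrt e<3$, inequality (6) gives $R\ge\sigma n^{-1/2}/3$.

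This proves Theorem 1. $\square$

**Remark 1** *The design need not depend on $\sigma$. If we take $z=\tau(\{y_1\})$ and $\sigma>0$, the argument for (5) bounds the density of the seed by $1+2p(0)/\sigma\le1+1/\sigma$. For $n\ge2$ the error is then at most*
$$\frac1{\sqrt k}\Big(\sigma+\frac{\sqrt{1+1/\sigma}}m\Big).\tag{7}$$
*For $\sigma=0$ it is at most $1/m$, because $z\in Q$. So a single method attains the order of $R^{\rm st}_{\rm adp}(n,\sigma)$ for every fixed $\sigma\ge0$.*

**Remark 2** *Fix $d$ and $\sigma>0$. As $n\to\infty$ we have $m\to\infty$ and $k/n\to1$, so (7) equals $(1+o(1))\,\sigma n^{-1/2}$. It is classical that every estimator of $a\in\mathbb R$ from $n$ independent $\mathcal N(a,\sigma^2)$ observations has maximal mean square error at least $\sigma^2/n$, see Lehmann and Casella (1998, Section 5.1). Theorem 1 did not need this fact. Applying it to constant functions, as Plaskota does, gives the exact constant:*
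$$\lim_{n\to\infty}\sqrt n\;R^{\rm st}_{\rm adp}(n,\sigma)=\sigma .$$
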